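# Top-$K$ Arm Identification under Information Asymmetry: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

A team of $M$ players must find its $K$ best joint arms without communicating, when (A) actions are hidden, (B) rewards are private, or (C) both. The main theorem of Xu, Nguyen and Chang bounds the stopping time in all three regimes by $2\rho^2H_1$ times a logarithm. That theorem is false as printed, and no change of constant repairs it for their algorithms. We prove a corrected theorem with one union bound and one count, using no consensus argument. Once arms may be accepted as well as rejected, the same proof gives the intended $H_1$ rate in regimes A and B. A separate protocol, using a shared random seed, recovers this rate in regime C up to an absolute constant.

## 1 Introduction

Elimination by confidence intervals is a standard way to identify a best arm at fixed confidence [EMM]. Its top-$K$ versions remove arms that are clearly good as well as arms that are clearly bad [BWV, KK].

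When several players each control one coordinate of the arm, they must also agree on which arms remain. Xu, Nguyen and Chang [XNC] study this question in the three information models of [CJJ]. Their unified guarantee [XNC, Theorem 14] asserts that, with probability at least $1-\delta$, their algorithms give every player the correct set after

$$\tau\le 2\rho^2H_1\log\frac{c\pi^2A^M\tau^2}{3\delta}=O\!\left(\rho^2H_1\log\frac{cA^M}{\delta}\right)\tag{1}$$

rounds. Here $(c,\rho)=(1,1),(M,1),(M,2)$ in Problems A, B and C. Their proof (Appendix E.8) inserts an unexplained factor $1/8$. It also applies a bound on elimination times to arms that are never eliminated. Further background is in Appendix A.

**Our Contributions.** We cannot prove (1) as printed, because it is false (Proposition 5). We prove the following instead.

- **A short proof of the corrected theorem (Theorem 4).** For the unchanged algorithms of [XNC], it gives correctness and agreement in full, together with a valid time bound. It never compares two players' estimates, and it shows that the doubled radius in Problem C is unnecessary.
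- **The $H_1$ rate in Problems A and B (Theorems 1 and 2).** This takes one added test in the algorithm and is covered by the same proof. The constant is $32$.
- **The $H_1$ rate in Problem C (Theorem 3).** This takes a different algorithm and a longer proof. We know of no earlier proof of this rate.

The lower bound of [XNC, Theorem 17] is a separate statement, which we neither use nor reprove.

## 2 Preliminaries

**Multi-player joint-action bandits.** Each of $M$ players has $A\ge2$ actions. The set of joint arms is $\mathcal A=[A]^M$, and $N=A^M$. Player $i$ controls the component $\mathbf a[i]$. Rewards from arm $\mathbf a$ are independent across pulls, with mean $\mu_{\mathbf a}$ and $1$-subgaussian noise. The players fix a strategy and an ordering of $\mathcal A$ in advance.

**Gaps and complexity.** Let $\sigma$ rank the arms by decreasing mean, and let $1\le K<N$. Assume $\Delta:=\mu_{\sigma(K)}-\mu_{\sigma(K+1)}>0$, so that the set $S^\star$ of the $K$ *top* arms is unique. Put

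$$\Delta_{\mathbf a}=\begin{cases}\mu_{\mathbf a}-\mu_{\sigma(K+1)},&\mathbf a\in S^\star,\\ \mu_{\sigma(K)}-\mu_{\mathbf a},&\mathbf a\notin S^\star,\end{cases}\qquad H_1=\sum_{\mathbf a}\Delta_{\mathbf a}^{-2}.$$

Two arms are *opposite* if exactly one of them is top. Opposite arms satisfy $|\mu_{\mathbf a}-\mu_{\mathbf b}|\ge\Delta_{\mathbf a}$.

**Notation.** Let $c\in\{1,M\}$ be the number of reward streams, and set $L(t)=\log(c\pi^2Nt^2/(3\delta))$. Then $L(t)>1$ for $t\ge1$, and

$$\sum_{t\ge1}cN\cdot2e^{-L(t)}=\delta.\tag{2}$$

**Concentration.** We cite three standard facts. Theorem 4 needs only the first.

- **(F1)** The average of $n$ independent rewards from one arm misses its mean by more than $\eta$ with probability at most $2e^{-n\eta^2/2}$ [LS, Corollary 5.5].
- **(F2)** A binomial variable with mean $\lambda$ is at most $\lambda/2$ with probability at most $e^{-\lambda/8}$ [MU, Theorem 4.5].
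- **(F3)** Take two unit-variance Gaussian instances with one reward stream, whose means differ by at most $d$ on every arm. For any algorithm and any event $E$ determined by the first $T$ rounds,
$$\mathbb P(E)\log\frac1{\mathbb P'(E)}\le \frac{Td^2}{2}+\log2.$$
This is [KCG, Lemma 1] combined with $\mathrm{kl}(p,q)\ge p\log(1/q)-\log 2$.

## 3 Problem Setting

**Information asymmetry models.** In Problem A, all players see the same reward ($c=1$) but not each other's actions. In Problem B, they see the joint action and receive independent rewards ($c=M$). In Problem C, rewards are independent ($c=M$) and actions are hidden.

**Learning objective.** Every player must output $S^\star$. As in [XNC], $\tau$ is the round by which all players have committed to an answer.

**Interval template.** Fix $\rho\ge1$. When a player obtains its $n$-th sample of an arm, in round $t$, it centres that arm's interval at the empirical mean and gives it radius

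$$\rho\sqrt{2L(t)/n}.$$

Unsampled arms have interval $\mathbb R$. One arm *dominates* another, for that player, if its interval lies strictly above the other's.

## 4 Problem A: Action Asymmetry

All players hold the same data, so they can execute any deterministic rule in step. All proofs are in Appendix B.

**Algorithm 1 (two-sided elimination).** Start with $\mathcal D=\mathcal A$ and $K'=K$. Sweep repeatedly through $\mathcal D$ in the agreed order. On visiting $\mathbf a$:

1. If at least $K'$ arms of $\mathcal D$ dominate $\mathbf a$, *reject* it and remove it from $\mathcal D$.
2. Otherwise, if $\mathbf a$ dominates at least $|\mathcal D|-K'$ arms of $\mathcal D$, *accept* it, remove it, and decrease $K'$ by one.
3. Otherwise, pull $\mathbf a$.

When $\mathcal D$ is empty, return the accepted arms.

**Theorem 1 (Problem A, Fixed Confidence).** *With $\rho=1$ and probability at least $1-\delta$, Algorithm 1 returns $S^\star$ and $\tau\le3N+32H_1L(\tau)$.*

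**Discussion.** The algorithm of [XNC] is the *reject-only* version. It omits step 2 and returns $\mathcal D$ once $|\mathcal D|=K$, after one further pull. It therefore samples even the easiest top arm until the end.

## 5 Problem B: Reward Asymmetry

Each player runs the tests of Algorithm 1 on its own intervals. A player whose test fires plays an action other than $\mathbf a[i]$, which is the deviation signal of [CL]. In one extra round, the lowest-numbered deviator plays action $1$ for "reject" or action $2$ for "accept". Everyone sees these actions and makes the same update.

**Theorem 2 (Problem B, Fixed Confidence).** *With $\rho=1$ and probability at least $1-\delta$, every player returns $S^\star$ and $\tau\le3N+32H_1L(\tau)$.*

**Discussion.** The only change from Theorem 1 is that $c=M$ inside $L$. The algorithm of [XNC] is again the reject-only version, which needs no extra round.

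## 6 Problem C: Full Asymmetry

Here [XNC] use *round robin*. The team cycles through all $N$ arms, and a player commits once some $K$ arms dominate all the others. To reach $H_1$, the team must stop sampling easy arms, although its members may disagree about which arms are easy. Our protocol keeps the players' candidate sets nested across phases, so only the phase lengths have to be agreed. These are signalled through the rewards.

**Measurements.** Time is divided into blocks $k=1,2,\dots$. In block $k$, a *measurement* of an arm at accuracy $\eta\le1$ is a player's average of

$$n_k(\eta)=\lceil4L(k)/\eta^2\rceil\le5L(k)/\eta^2$$

rewards from that arm. It *fails* if it misses the mean by more than $\eta$, or if the block supplies too few rewards. In the latter case its value is set to $0$.

**Bits.** For $\mathbf a\ne\mathbf 1=(1,\dots,1)$, let $j(\mathbf a)$ be the first coordinate different from $1$. Let $\mathbf a^-$ be $\mathbf a$ with that coordinate reset to $1$.

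Suppose everyone has measured $\mathbf a^-$ at accuracy $\eta$. Player $j(\mathbf a)$ *sends a bit over* $(\mathbf a,\eta)$ in one block of $n_k(\eta)$ rounds. The others play their components of $\mathbf a$, and the sender makes the joint arm $\mathbf a$ for $1$ and $\mathbf a^-$ for $0$. Each receiver's block average is a measurement of the arm played. The receiver reads $1$ exactly when this differs from its measurement of $\mathbf a^-$ by more than $2\eta$.

**Algorithm 2 (nested elimination).** A seed agreed in advance supplies an independent, uniformly random ordering of $\mathcal A$ for each round.

*Election.* For $\varepsilon=1,\frac12,\frac14,\dots$, pass through all arms $\mathbf a\ne\mathbf 1$. At each, put $\eta=\varepsilon/j(\mathbf a)^2$. Everyone measures $\mathbf a^-$ and then $\mathbf a$ at accuracy $\eta$, in one block each. Player $j(\mathbf a)$ then sends $1$ over $(\mathbf a,\eta)$ if its two measurements differ by more than $6\eta$, and sends $0$ otherwise.

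The first $1$ ends the election. Its sender is the leader $\ell$, its pair $(\mathbf a,\eta)$ carries all later bits, and its level $\varepsilon$ is called $\varepsilon_0$.

*Elimination.* Put $\varepsilon_r=3^{-r}\varepsilon_0$, and $\mathcal D^i_s=\mathcal A$ for $s\le0$. In phase $r=1,2,\dots$:

1. The leader sends $w_r=|\mathcal D^\ell_{r-4}|$, using $\lceil\log_2(N+1)\rceil$ bits.
2. The team plays one block of $2w_rn_k(\varepsilon_r)$ rounds. In each round, player $i$ plays its component of the first arm of $\mathcal D^i_{r-2}$ in that round's ordering. If the first arm of $\mathcal D^i_{r-3}$ belongs to $\mathcal D^i_{r-1}$, the player records the reward for that arm.
3. For each $\mathbf a\in\mathcal D^i_{r-1}$, player $i$ sets $m^i_{\mathbf a}$ to the average of the first $n_k(\varepsilon_r)$ rewards recorded for $\mathbf a$ in this block. Other estimates are kept. Let $\widehat S_i$ be the $K$ arms with the largest estimates, and let $\theta^i$ be the $K$-th largest estimate. Set
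$$\mathcal D^i_r=\{\mathbf a\in\mathcal D^i_{r-1}:|m^i_{\mathbf a}-\theta^i|\le4\varepsilon_r\}.$$
4. The leader sends one bit saying whether $\mathcal D^\ell_r\subseteq\widehat S_\ell$. If so, each player $i$ halts and returns $\widehat S_i$.

**Theorem 3 (Problem C, Fixed Confidence).** *There is an absolute constant $C$ such that, with probability at least $1-\delta$, all players in Algorithm 2 halt in the same round, return $S^\star$, and*

$$\tau\le C(H_1+N)\min\Big\{L(\tau),\ \log\frac{cN}{\delta}+\log\log\Big(e+\frac1\Delta\Big)\Big\}.$$

*The same holds when Algorithm 2 is run in Problem A or B.*

**Discussion.** Remark 13 of [XNC] asks whether an adaptive schedule can beat uniform exploration in Problem C. Theorem 3 answers yes at fixed confidence, given a shared seed. The constant $C$ is large, and we have not optimized it.

## 7 Unified Analysis and Optimality

### 7.1 The corrected unified guarantee

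**Theorem 4 (Unified guarantee).** *Let $\rho\ge1$. For each algorithm below, with probability at least $1-\delta$, the time $\tau$ is finite, every player outputs $S^\star$, and*

$$\tau\le3N+8(1+\rho)^2\,H\,L(\tau).$$

| Algorithm | Problems | $H$ |
|---|---|---|
| Two-sided elimination | A, B | $H_1$ |
| Reject-only elimination [XNC] | A, B | $K\Delta^{-2}+\sum_{\mathbf a\notin S^\star}\Delta_{\mathbf a}^{-2}$ |
| Round robin [XNC] | C | $N\Delta^{-2}$ |

Theorems 1 and 2 are the first row with $\rho=1$. On a fixed instance, the bound is $O(\rho^2H\log(cN/\delta))$ as $\delta\to0$. If all gaps are at most $1$, then $N\le H_1$. In that case Theorems 1–3 give the inequality in (1) in all three problems, up to an absolute constant.

### 7.2 Why the corrections are necessary

**Proposition 5.**

1. *Let $N\ge3$. There is an instance with means in $[0,1]$ on which each of the three algorithms of [XNC] surely has $\tau>\frac{2N}{3}\rho^2H_1L(\tau)$.*
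2. *In Problem A, fix $N$ and $K=1$. For all small $\delta$, no algorithm can, on every Gaussian instance, return $S^\star$ with $\tau\le2H_1L(\tau)$ with probability at least $1-\delta$.*
3. *In Problem A, fix $N$, $K=1$, $\delta<1/2$ and any constant $C$. No algorithm can, on every Gaussian instance, return $S^\star$ with $\tau\le CH_1$ with probability at least $1-\delta$.*

Part 1 shows that the algorithms must change if the rate is to be $H_1$. Part 2 shows that the constant in (1) must change as well. Part 3 shows that the $O(\cdot)$ form of (1) cannot hold uniformly without a further gap-dependent term, such as the iterated logarithm in Theorem 3.

## 8 Conclusions

Correctness and agreement of the interval algorithms follow from a single concentration event. Their running time is determined by which arms they stop sampling. With an acceptance step in Problems A and B, and nested candidate sets in Problem C, the $H_1$ rate holds in all three regimes.

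**Future work.** We do not know the best constants in Problems B and C, or whether Theorem 3 holds without a shared seed.

## Appendix A: Related Works

**Single-agent pure exploration.** The proof of Theorem 4 follows the elimination argument of [EMM]. Algorithm 1 is a form of the racing method studied in [KK]; see also [BWV]. Geometric phases give an iterated logarithm in [KKS]. Parts 2 and 3 of Proposition 5 are high-probability forms of two-armed obstructions known from [KCG] and [Fa], respectively.

**Decentralized coordination.** Signalling by actions appears in [BP, CL], and signalling through noisy rewards in [SS]. Our election is modelled on [HCT], where players in a collision model first agree on an arm that can carry messages and then follow a leader. Choosing the first element of a set in a shared random ordering is min-wise sampling [Br]. Shared randomness is used for coordination in [BBS], and in Problem C itself in [PZC].

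**Positioning of our contribution.** The problem, the radius and the target bound come from [XNC]. We add the counterexamples, the single corrected proof and Algorithm 2. The ingredients of Algorithm 2 that we believe to be new are the weighted search for a channel and the use of three nested sets to verify which joint arm was played.

## Appendix B: Proofs

### B.1 Proof of Theorem 4, and of Theorems 1 and 2

**Good event.** Draw the rewards in advance, one sequence for each stream and arm. Let $G$ be the event that, for every sequence and every $n$, the average of the first $n$ terms is within $\sqrt{2L(n)/n}$ of the mean. By (F1) and (2), $\mathbb P(G)\ge1-\delta$.

Assume $G$, and fix a finite $t\le\tau$. An interval computed from $n$ samples in a round $u\le t$ has $n\le u$. So it contains its mean and lies within $(1+\rho)\sqrt{2L(t)/n}$ of it. Thus every domination agrees with the true order. Moreover, the intervals of $\mathbf a$ and any opposite arm are disjoint once both arms have more than

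$$q_{\mathbf a}:=8(1+\rho)^2L(t)/\Delta_{\mathbf a}^2$$

samples.

**Correctness.** Suppose $\mathcal D$ contains exactly $K'$ top arms, as it does initially. A top arm then has fewer than $K'$ better arms in $\mathcal D$. Any other arm has fewer than $|\mathcal D|-K'$ worse arms there. So each removal is correct and preserves the supposition. In round robin, $K$ arms that dominate all the others must form $S^\star$. Every output is therefore $S^\star$, and in particular the players agree.

**Counting.** Consider the run up to round $t$. During sweep $s$, every remaining arm has at least $s-1$ samples. Let $q=\max_{\mathbf a}q_{\mathbf a}$.

- Two-sided elimination removes $\mathbf a$ once $s-1>q_{\mathbf a}$, so it visits $\mathbf a$ at most $q_{\mathbf a}+2$ times.
- Reject-only elimination does the same for $\mathbf a\notin S^\star$. It ends when these arms are gone, so it visits each top arm at most $q+2$ times. Its final pull in Problem A is charged to the last removal, which uses no round.
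- In round robin, every player commits within $q+1$ sweeps.

Each visit costs at most one round, with at most one extra round per arm in Problem B. Summing gives $t\le3N+8(1+\rho)^2HL(t)$ for every finite $t\le\tau$. Since $L(t)=o(t)$, the time $\tau$ is finite, and we may take $t=\tau$. $\square$

### B.2 Proof of Theorem 3

Steps 1 and 2 describe the run up to its first failed measurement. All implied constants are absolute.

**Step 1: the channel.** A $0$ is read correctly, because both measurements are within $\eta$ of $\mu_{\mathbf a^-}$. A $1$ is sent only over a pair with $|\mu_{\mathbf a}-\mu_{\mathbf a^-}|>4\eta$, so it is also read correctly. Hence the players stay synchronized.

If a whole pass at level $\varepsilon$ produces no $1$, then $|\mu_{\mathbf a}-\mu_{\mathbf a^-}|\le8\varepsilon/j(\mathbf a)^2$ for every $\mathbf a\neq\mathbf 1$. Iterating $\mathbf a\mapsto\mathbf a^-$ reaches $\mathbf 1$ and uses each value of $j$ at most once. Therefore

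$$|\mu_{\mathbf a}-\mu_{\mathbf 1}|\le8\varepsilon\sum_{j\ge1}j^{-2}<14\varepsilon,$$

and every gap is at most $28\varepsilon$. So the election ends. Either $\varepsilon_0=1$, or the pass at level $2\varepsilon_0$ shows that all gaps are at most $56\varepsilon_0$. In both cases,

$$N/\varepsilon_0^2=O(H_1+N),\qquad\varepsilon_0\ge\min\{1,\Delta/56\}.\tag{3}$$

**Step 2: nested sets.** Put $\theta=\mu_{\sigma(K)}$ and $d_{\mathbf a}=|\mu_{\mathbf a}-\theta|$. We show by induction that, after each phase $r\ge1$, every player $i$ has

$$|m^i_{\mathbf a}-\mu_{\mathbf a}|\le\max\{\varepsilon_r,d_{\mathbf a}/2\}\ \text{ for all }\mathbf a,\qquad|\theta^i-\theta|\le\varepsilon_r,\tag{4}$$

$$\{\mathbf a:d_{\mathbf a}\le2\varepsilon_r\}\subseteq\mathcal D^i_r\subseteq\{\mathbf a:d_{\mathbf a}\le6\varepsilon_r\}.\tag{5}$$

Since $6\varepsilon_s=2\varepsilon_{s-1}$, the earlier cases of (5) give $\mathcal D^i_s\subseteq\mathcal D^{i'}_{s-1}$ for all players $i,i'$ and all $s<r$. For $s\le1$ this is trivial. In particular,

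$$\mathcal D^i_{r-1}\subseteq\mathcal D^{i'}_{r-2}\subseteq\mathcal D^i_{r-3},\qquad|\mathcal D^i_{r-3}|\le w_r.\tag{6}$$

Suppose the first arm $\mathbf a$ of $\mathcal D^i_{r-3}$ lies in $\mathcal D^i_{r-1}$. By (6), it is also the first arm of every $\mathcal D^{i'}_{r-2}$, so the team plays $\mathbf a$. Thus every recorded reward comes from the arm for which it is recorded.

Fresh estimates have error at most $\varepsilon_r$. An arm dropped in an earlier phase $s$ has error at most $\varepsilon_s$, and $\varepsilon_s<d_{\mathbf a}/2$ by (5). This proves the first part of (4). Consequently the $K$ top arms have estimates at least $\theta-\varepsilon_r$, while the $N-K+1$ arms of rank $K$ or worse have estimates at most $\theta+\varepsilon_r$. This proves the second part.

Finally, $|m^i_{\mathbf a}-\theta^i|$ is within $2\varepsilon_r$ of $d_{\mathbf a}$ for every $\mathbf a\in\mathcal D^i_{r-1}$. That set contains all arms with $d_{\mathbf a}\le2\varepsilon_r$, so (5) follows.

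**Step 3: failures are rare.** Condition on a history with no failure before block $k$. In a block that plays a single arm, (F1) bounds each failure probability by $2e^{-2L(k)}$.

In the sampling block of phase $r$, write $n=n_k(\varepsilon_r)$. The number of rewards that player $i$ records for $\mathbf a\in\mathcal D^i_{r-1}$ is binomial, with $2w_rn$ trials and success probability $1/|\mathcal D^i_{r-3}|$. Its mean is at least $2n$ by (6). By (F2), it is below $n$ with probability at most $e^{-n/4}\le e^{-L(k)}$. Given the orderings, the recorded rounds are fixed, so (F1) bounds the probability of an inaccurate average by $2e^{-2L(k)}$.

Each block has at most $cN$ distinct measurements, each failing with probability at most $e^{-L(k)}+2e^{-2L(k)}\le2e^{-L(k)}$. By (2), a first failure occurs with probability at most $\delta$. Assume from now on that none occurs.

**Step 4: stopping.** Suppose $\Delta\le2\varepsilon_r$. Then $\sigma(K+1)\in\mathcal D^\ell_r$ by (5). A top arm outside $\mathcal D^\ell_r$ has

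$$m^\ell_{\mathbf a}\ge\theta+d_{\mathbf a}/2>\theta+\varepsilon_r\ge\theta^\ell,$$

so it belongs to $\widehat S_\ell$. Hence $|\mathcal D^\ell_r\cup\widehat S_\ell|>K$, and the leader does not stop.

Suppose instead that $\Delta>2\varepsilon_r$. By (4), every arm outside $S^\star$ has estimate at most $\theta-d_{\mathbf a}/2<\theta-\varepsilon_r$. So $\widehat S_i=S^\star$ for all $i$, and any output is correct.

Once $\Delta>6\varepsilon_r$, (5) gives $\mathcal D^\ell_r\subseteq S^\star$, and the leader stops. The last phase $P$ therefore satisfies

$$P=1\quad\text{or}\quad\Delta\le6\varepsilon_{P-1}.\tag{7}$$

**Step 5: cost.** Let $k^\ast$ be the number of blocks, and put $\Lambda=L(k^\ast)$.

*Election.* At most $2^{1-j}N$ arms have $j(\mathbf a)=j$. A pass at level $\varepsilon$ therefore costs at most

$$\sum_j2^{1-j}N\cdot15j^4\Lambda/\varepsilon^2=O(N\Lambda/\varepsilon^2).$$

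All passes together cost $O(N\Lambda/\varepsilon_0^2)$.

*Sampling.* Phase $r$ costs at most $10w_r\Lambda/\varepsilon_r^2$. The first four phases cost $O(N\Lambda/\varepsilon_0^2)$. For $5\le r\le P$, by (5) and (7), each arm counted in $w_r$ has

$$\Delta_{\mathbf a}\le d_{\mathbf a}+\Delta\le6\varepsilon_{r-4}+6\varepsilon_{r-1}=504\,\varepsilon_r.$$

Summing a geometric series for each arm shows that these phases cost $O(H_1\Lambda)$.

*Messages.* The leader sends $O(P\log N)$ bits. Each costs at most $5M^4\Lambda/\varepsilon_0^2$ rounds, and $M\le\log_2N$. By (7), $P\le3^P\le3+18\varepsilon_0/\Delta$, so

$$P\log^5N\le P^2+\log^{10}N=O(\varepsilon_0^2/\Delta^2+N).$$

The messages thus cost $O((\Delta^{-2}+N/\varepsilon_0^2)\Lambda)$.

By (3), the total is $\tau=O((H_1+N)\Lambda)$. Now $k^\ast\le\tau$, while (3) and (7) give $k^\ast=O(N\log(e+1/\Delta))$. Substituting these two bounds into $\Lambda$ proves the theorem. The protocol never uses observed actions, and the proof never uses independence between players, so the result also holds in Problems A and B. $\square$

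### B.3 Proof of Proposition 5

**Part 1.** Take $K=N-1$ and $\Delta=N^{-1/2}$, with means $0,\Delta,1,\dots,1$. Let the noise be zero, which is $1$-subgaussian. Then $H_1=3N-2$.

Each of the three algorithms terminates, since the event $G$ of Appendix B.1 holds surely. Each cycles through all $N$ arms until its final test fires, and that test requires the arm of mean $\Delta$ to dominate the arm of mean $0$. One of these two intervals then has radius below $\Delta/2$. Its sample count $n$ satisfies $n>8\rho^2NL(n)$.

At that moment all counts differ by at most one, and at most one more round follows. Since $n>8N$,

$$Nn/2\le\tau\le N(n+1)+1\le n^2.$$

Hence $L(\tau)\le2L(n)$, and

$$\tau>4\rho^2N^2L(n)\ge2\rho^2N^2L(\tau)>\tfrac{2N}{3}\rho^2H_1L(\tau).$$

For the remaining parts, let $\nu_x$ be the unit-variance Gaussian instance with means $x,0,-1,\dots,-1$. For $0<x\le N^{-1/2}$, it has $H_1\le3/x^2$. In each part, suppose that the algorithm described exists.

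**Part 2.** Fix $x=N^{-1/2}$. The largest integer $T$ with $T\le2H_1L(T)$ satisfies $T\le(6+o(1))x^{-2}\log(1/\delta)$ as $\delta\to0$.

Let $E$ be the event that the first arm is returned by round $T$. It has probability at least $1-\delta$ under $\nu_x$. It has probability at most $\delta$ when the first two means are changed to $0.45x$ and $0.55x$. Applying (F3) with $d=0.55x$ gives

$$(1-\delta)\log(1/\delta)\le(0.9075+o(1))\log(1/\delta)+\log2,$$

which is false for small $\delta$.

**Part 3.** Fix an integer $s$. The probability under $\nu_x$ of returning the first arm by round $s$ is continuous in $x$, and it is at most $\delta$ for $x<0$. So, as $x\downarrow0$, the event $E=\{s<\tau\le3C/x^2\}$ has probability at least $1-2\delta-o(1)$ under $\nu_x$.

Under $\nu_0$, its probability is at most $p_s:=\mathbb P_{\nu_0}(s<\tau<\infty)$. Applying (F3) with $d=x$ and letting $x\downarrow0$ gives

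$$(1-2\delta)\log(1/p_s)\le3C/2+\log2$$

for every $s$. This is impossible, because $p_s\to0$ as $s\to\infty$. $\square$
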